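# Composing Stationary Monotone Operators: How Many Does a Resolvent Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary maximally monotone operators (MMOs) were introduced by Pesquet, Repetti, Terris, and Wiaux as a class whose resolvents can be approximated by firmly nonexpansive neural networks. Their nonexpansiveness is certified one output at a time, and each output may be an arbitrarily complicated Lipschitz function. We ask how many stationary reflected resolvents must be composed to approximate that of a general MMO on $\mathbb R^K$. For every sufficiently small fixed accuracy on the unit ball, the answer is $e^{\Theta(K)}$, even if the intermediate spaces have unlimited dimension. The lower bound holds for the projection onto a polyhedral cone, in mean square error. We also show that fitting $N$ samples of a resolvent to accuracy of order $1/\log N$ takes $\sqrt N$ stationary factors in the worst case, up to logarithms. Both lower bounds rest on the fact that the loss of squared distances caused by one output is a nonnegative matrix with at most two positive eigenvalues.

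## 1. Introduction

Many image recovery methods solve an inclusion
$$0\in\nabla f(x)+A(x),$$
where $f$ measures the fit to the data and $A$ is a maximally monotone operator (MMO) on $\mathbb R^K$. Splitting algorithms access $A$ through its resolvent $J_A=(\mathrm{Id}+A)^{-1}$. Resolvents are exactly the operators $(\mathrm{Id}+Q)/2$ with $Q$ nonexpansive [5]. Pesquet, Repetti, Terris, and Wiaux [15] therefore proposed to learn $A$ by modeling its reflected resolvent $Q$ with a nonexpansive neural network.

Their approximation theorem concerns *stationary* MMOs. For these, each coordinate of $Q$ in some orthonormal basis is 1-Lipschitzian for a quadratic seminorm of its own, and the squared seminorms add up to at most the squared Euclidean norm. The coordinates can then be approximated separately by the scalar theorem of Anil, Lucas, and Grosse [3]. Averages of stationary operators are also treated in [15]. Since networks can be composed as well as averaged, it is natural to ask how far this principle reaches: *how many stationary operators must be composed to obtain an arbitrary resolvent?*

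Recent work shows that finitely many suffice for any given accuracy. Murari, Furuya, and Schönlieb [12] proved that several architectures with nonexpansive layers are dense in the nonexpansive operators. They obtain depth $O(\varepsilon^{-(K+2)})$ for fixed $K$, and they report a related theorem of Goujon for ReLU networks. Approximation of MMOs in the sense of graphs is studied in [10], the choice of activation in [13], and the depth of 1-Lipschitz networks in [9].

Lower bounds for conventional layers cannot settle our question. Every scalar 1-Lipschitzian function is computed by a *single* stationary layer, however deep a network would have to be to compute it. The same holds for every network constructed in the approximation theorem of [15]. To our knowledge, compositions of such layers have not been studied.

We give two answers. Let $M(K,\varepsilon)$ be the least number of stationary layers that suffices to approximate every resolvent within $\varepsilon$ on the unit ball of $\mathbb R^K$. First, there are absolute constants $c,C>0$ such that
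$$e^{cK}\leqslant M(K,\varepsilon)\leqslant (C/\varepsilon)^{K/2+3}\qquad(K\geqslant C,\ 0<\varepsilon\leqslant c).\tag{1.1}$$
The lower bound is witnessed by a proximity operator, and it allows arbitrary widths and arbitrary averaging. Second, on a training set of $N$ points and at accuracy $c/\log N$, the worst-case number of layers is $\sqrt N$ up to logarithmic factors. The lower bounds are the main contribution, and the upper bound serves to show that they have the right order of growth.

Section 2 introduces the model and the spectral property behind the lower bounds. Section 3 proves the exponential bound. Section 4 deals with finite training sets and completes the proof of (1.1). Section 5 lists what remains open.

**Notation.** All spaces are finite-dimensional and Euclidean, and $\mathbb B_K$ is the closed unit ball of $\mathbb R^K$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We set $t_\pm=\max\{\pm t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The cube $X=\{-1,1\}^n$ carries the uniform probability $\gamma$, and $\chi_S(x)=\prod_{l\in S}x_l$.

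## 2. Stationary models for maximally monotone operators

### 2.1. Stationary layers

We use the condition of [15, section 2.3], allowing the input and output spaces to differ.

**Definition 2.1.** Let $r\geqslant1$. An operator $T\colon\mathcal H\to\mathcal G$ is an *$r$-stationary layer* if there exist finitely many linear operators $\Pi_k\colon\mathcal G\to\mathbb R^r$ and self-adjoint nonnegative operators $\Omega_k$ on $\mathcal H$ such that
$$\sum_k\Pi_k^*\Pi_k=\mathrm{Id},\qquad\Big\|\sum_k\Omega_k\Big\|\leqslant1,\qquad\|\Pi_k(Tx-Ty)\|^2\leqslant\langle x-y,\Omega_k(x-y)\rangle$$
for all $k,x,y$. The class $\mathcal S_{r,M}$ consists of the compositions $T_M\cdots T_1\colon\mathbb R^K\to\mathbb R^K$ of $M$ such layers, with arbitrary intermediate spaces.

Summing over $k$ shows that a layer is nonexpansive. Hence $(\mathrm{Id}+T)/2$ is a resolvent for every $T\in\mathcal S_{r,M}$. The approximation theorem of [15] and the quantity $M(K,\varepsilon)$ correspond to $r=1$.

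**Example 2.2.**

(i) If $A$ is a stationary MMO whose factor spaces have dimension at most $r$, then $2J_A-\mathrm{Id}$ is an $r$-stationary layer.

(ii) So is $x\mapsto(h_k(W_kx))_k$, whenever $\|\sum_kW_k^*W_k\|\leqslant1$ and each $h_k$ is nonexpansive with values in $\mathbb R^r$. This covers nonexpansive affine maps, spectrally normalized layers with nonexpansive activations on groups of size $r$, and nonexpansive pooling over disjoint windows of any size.

(iii) A layer preceded by a nonexpansive affine map is a layer.

(iv) A convex combination $\sum_i\omega_iT^{(i)}$ of elements of $\mathcal S_{r,M}$ belongs to $\mathcal S_{r,M+1}$. Indeed, one can run the networks in parallel, with the states of the $i$th scaled by $\sqrt{\omega_i}$, and then apply $(u_i)_i\mapsto\sum_i\sqrt{\omega_i}u_i$.

Given $a_1,\dots,a_N\in\mathbb B_K$ and an MMO $A$, we define the training error and the *defect* of $T$ by
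$$\operatorname{err}(T)^2=\frac1N\sum_i\Big\|\frac{a_i+Ta_i}2-J_Aa_i\Big\|^2,\qquad\Delta^T_{ij}=\|a_i-a_j\|^2-\|Ta_i-Ta_j\|^2.$$

### 2.2. A property of stationary layers

For $z=(u,v)$ and $z'=(u',v')$ in $\mathcal H\times\mathbb R^r$, set
$$[z,z']=\langle u,u'\rangle-\langle v,v'\rangle,\qquad D(z,z')=\|u-u'\|^2-\|v-v'\|^2.$$
A *block* is a family $z=(z_i)_{i\leqslant N}$ in such a space with $D(z_i,z_j)\geqslant0$ for all $i,j$. Its *energy* is $e(z)=\frac1{2N^2}\sum_{i,j}\|u_i-u_j\|^2$. Translations change neither $D$ nor $e$, and a centered block satisfies
$$\frac1N\sum_i\|z_i\|^2\leqslant2e(z).\tag{2.1}$$

**Proposition 2.3.** *If $T\in\mathcal S_{r,M}$, then $\Delta^T$ is a finite sum of matrices $(D(z_i,z_j))_{i,j}$ associated with blocks of total energy at most $M$.*

*Proof.* Let $b_i$ be the input of the $m$th layer when the input of $T$ is $a_i$. With the operators attached to this layer, consider the blocks
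$$(\Omega_k^{1/2}b_i,\ \Pi_kT_mb_i)_i\quad\text{for each }k,\qquad\text{and}\qquad\Big(\big(\mathrm{Id}-\textstyle\sum_k\Omega_k\big)^{1/2}b_i,\ 0\Big)_i.$$
Their matrices add up to $\|b_i-b_j\|^2-\|T_mb_i-T_mb_j\|^2$. Their energies add up to the variance of $(b_i)$, which is at most that of $(a_i)$, hence at most 1. It remains to sum over $m$. ∎

For finitely supported probabilities on $\mathcal H\times\mathbb R^r$, we write $g(\mu,\nu)=\iint g\,d\mu\,d\nu$ and
$$s(\mu)=\min_{W,b}\int\|u-Wv-b\|\,d\mu(u,v),$$
where $W$ is linear and $b\in\mathcal H$. As a minimum of linear functions of $\mu$, the function $s$ is concave. The next lemma does not assume that $D\geqslant0$.

**Lemma 2.4.** *Let $\mu=\sum_i\mu_i\delta_{z_i}$ be a probability with all $\mu_i>0$. Set $D_{ij}=D(z_i,z_j)$, $d_i=\sum_j\mu_j|D_{ij}|$, and*
$$Z_{ij}=\sqrt{\frac{\mu_i\mu_j}{d_id_j}}\,D_{ij},$$
*with $Z_{ij}=0$ if $d_id_j=0$.*

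*(i) The positive and negative parts $Z_\pm$ of the symmetric matrix $Z$ satisfy $\operatorname{tr}Z_+=\operatorname{tr}Z_-\leqslant r+1$.*

*(ii) We have $s(\mu)^2\leqslant\frac{r+1}2\,|D|(\mu,\mu)$.*

*Proof.* (i): For every real vector $(\alpha_i)$,
$$\Big|\sum_{i,j}\mu_i\mu_jD_{ij}\alpha_i\alpha_j\Big|\leqslant\sum_i\mu_id_i\alpha_i^2,$$
so $\|Z\|\leqslant1$. Let $V$ be the space of vectors $\alpha$ with $\sum\alpha_i=0$ and $\sum\alpha_iv_i=0$. It has codimension at most $r+1$, and
$$\sum_{i,j}\alpha_i\alpha_jD_{ij}=-2\Big\|\sum_i\alpha_iu_i\Big\|^2\qquad(\alpha\in V).\tag{2.2}$$
Thus $(D_{ij})$, and with it $Z$, has at most $r+1$ positive eigenvalues. The claim follows because $\operatorname{tr}Z=0$.

(ii): Let $\phi_i$ be the $i$th column of $Z_-^{1/2}$ multiplied by $\sqrt{d_i/(2\mu_i)}$. By (2.2) and $-Z\preceq Z_-$, we have $\|\sum\alpha_iu_i\|\leqslant\|\sum\alpha_i\phi_i\|$ on $V$. There is therefore a linear operator $L$ with $\|L\|\leqslant1$ such that $\sum\alpha_i(u_i-L\phi_i)=0$ for every $\alpha\in V$. This means that $u_i-L\phi_i$ is an affine function of $v_i$. By the Cauchy–Schwarz inequality,
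$$s(\mu)\leqslant\sum_i\mu_i\|\phi_i\|\leqslant\Big(\frac12\sum_i\mu_id_i\Big)^{1/2}(\operatorname{tr}Z_-)^{1/2}.\qquad∎$$

### 2.3. A family of cones

Both lower bounds use the following construction. Let $x_1,\dots,x_N\in X$, split the indices into equal halves $I_+$ and $I_-$, and set $t_{ij}=\langle x_i,x_j\rangle/n$. Suppose that $t_{ij}\leqslant\tau$ on $I_+\times I_-$, where $0<\tau\leqslant1$. Define
$$a_i=\frac1{\sqrt2}\Big(\frac{x_i}{\sqrt n},\ \pm\sqrt\tau\Big)\in\mathbb B_{n+1}\qquad(i\in I_\pm).$$
Let $\mathcal C$ be the convex cone generated by $(a_i)_{i\in I_+}$ and let $A$ be its normal cone operator, so that $J_A=\operatorname{proj}_{\mathcal C}$. The points $(a_j)_{j\in I_-}$ lie in the polar cone. Hence $Q=2J_A-\mathrm{Id}$ satisfies $Qa_i=\pm a_i$ on $I_\pm$, and
$$\Delta^Q_{ij}=\begin{cases}0&\text{if $i,j$ are in the same half,}\\2(\tau-t_{ij})&\text{otherwise.}\end{cases}\tag{2.3}$$

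The off-diagonal part of (2.3) is a slack matrix, as in the theory of extended formulations [19]. Its complexity alone gives no lower bound here, because it is also the off-diagonal part of the single block $u_i=x_i/\sqrt n$, $v_i=\pm\sqrt{(1-\tau)/2}$. We must also use the vanishing of the defect within each half.

## 3. Exponential lower bound

We will construct signed weights on pairs of samples that give every block an almost nonnegative total, while giving (2.3) a negative total. The weights imitate pairs with correlation $\rho=2\tau$, although the sample contains no such pairs. We begin on the whole cube, where these pairs exist.

### 3.1. An inequality on the cube

Let
$$k_t(x,y)=\prod_l(1+tx_ly_l)=\sum_St^{|S|}\chi_S(x)\chi_S(y),$$
and let $U_t$ be the operator on $L^2(\gamma)$ with this kernel. Bonami's inequality [14, Chapter 9] states that $\|U_{\sqrt\rho}g\|_2\leqslant\|g\|_{1+\rho}$ for $\rho\in[0,1]$. If $g$ is a probability density, Jensen's inequality gives $\int g^{1+\rho}\leqslant(\int g^2)^\rho$, and therefore
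$$\|U_{\sqrt\rho}g\|_2^2\leqslant\big(\|g\|_2^2\big)^{2\rho}.\tag{3.1}$$

A *labeling* is a random pair $(x,z)$ where $x$ is uniform on $X$ and $z$ takes finitely many values in $\mathcal H\times\mathbb R^r$. We denote an independent copy by $(x',z')$.

**Proposition 3.1.** *There is an absolute constant $C_0\geqslant1$ with the following property. Let $0<\rho\leqslant1/2$ and $e^{\rho n}\geqslant n+r$. Every labeling with $\|z\|\leqslant B$ satisfies*
$$\mathbb E\big[k_\rho(x,x')D(z,z')\big]\geqslant-2e^{C_0r^2\rho^3n}\big(\mathbb E\,D_-(z,z')^2\big)^{1/2}-64B^2e^{-2\rho n}.$$

The Cauchy–Schwarz inequality alone would give the factor $(1+\rho^2)^{n/2}$. What matters is the improvement from $\rho^2$ to $r^2\rho^3$ in the exponent.

*Proof.* By homogeneity, assume $B=1$. Set $\eta=e^{-\rho n}$, $\ell=32(r+1)$, and $q=(r+2)\ell$. For $p\in X$, let $\mu_p$ be the law of $z$ after reweighting by $k_{\sqrt\rho}(p,x)$. Write $m_p=\int u\,d\mu_p$ and $s_p=s(\mu_p)\leqslant1$. Since $U_{\sqrt\rho}^2=U_\rho$, the left-hand side of the claimed inequality equals $\int D(\mu_p,\mu_p)\,d\gamma(p)$.

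*Step 1: the means $m_p$ lie near a small set.* Draw a batch of $N_1=\lceil e^{3\rho n}\rceil$ independent copies $(x_i,z_i)$ of the labeling. Fix $p$, let $(W,b)$ attain $s_p$, and set
$$\xi_i=u_i-Wv_i-b,\qquad\alpha_i=k_{\sqrt\rho}(p,x_i)/N_1.$$
Then
$$\mathbb E\sum\alpha_i=1,\qquad\mathbb E\sum\alpha_i\|\xi_i\|=s_p,\qquad\mathbb E\Big\|\sum\alpha_iu_i-m_p\Big\|^2\leqslant\frac{(1+\rho)^n}{N_1}\leqslant\eta^2.$$
By Markov's inequality, with probability at least $1/4$,
$$\sum\alpha_i\leqslant4,\qquad\sum\alpha_i\|\xi_i\|\leqslant4s_p,\qquad\Big\|\sum\alpha_iu_i-m_p\Big\|\leqslant2\eta.\tag{3.2}$$
Since $2^n(3/4)^{3n}<1$, we can fix $3n$ batches such that every $p$ satisfies (3.2) for one of them.

Given $p$ and its batch, consider the polytope of nonnegative vectors that give the same values as $\alpha$ to $\sum\alpha_i$, $\sum\alpha_iv_i$, and $\sum\alpha_i\|\xi_i\|$. Its vertices have at most $r+2$ nonzero entries. Following Maurey's method [16], write $\alpha$ as the mean of a random vertex, and let $\bar\alpha$ be the average of $\ell$ independent copies of that vertex. The constraints give
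$$\sum(\bar\alpha_i-\alpha_i)u_i=\sum(\bar\alpha_i-\alpha_i)\xi_i,$$
and this vector has mean square norm at most $16s_p^2/\ell$.

Choose an outcome satisfying this bound, and round its at most $q$ nonzero entries down to multiples of $\eta/q$. The resulting combination $y_p$ of the $u_i$ satisfies
$$\|m_p-y_p\|\leqslant4s_p/\sqrt\ell+3\eta.\tag{3.3}$$
As $p$ varies, $y_p$ takes at most $\big(3nN_1(4q/\eta+1)\big)^q$ values. Partition $X$ according to the value of $(y_p,\lfloor s_p/\eta\rfloor)$. The number $J$ of cells satisfies
$$\log J\leqslant Cr^2\rho n.\tag{3.4}$$

*Step 2: comparison within a cell.* Let $E$ be a cell, let $p,p'$ be independent and uniform in $E$, and set $\mu_E=\mathbb E\mu_p$. Concavity of $s$ gives $s_p\leqslant s(\mu_E)+\eta$. By (3.3) and Lemma 2.4(ii),
$$\mathbb E\|m_p-m_{p'}\|^2\leqslant2\,\mathbb E\|m_p-y_p\|^2\leqslant\frac{64}\ell s(\mu_E)^2+64\eta^2\leqslant|D|(\mu_E,\mu_E)+64\eta^2.$$
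Decomposing the variances of $u$ and $v$, and dropping the nonpositive term due to the means of $v$, gives
$$D(\mu_E,\mu_E)\leqslant\mathbb E\,D(\mu_p,\mu_p)+\mathbb E\|m_p-m_{p'}\|^2.$$
Since $D-|D|=-2D_-$, we deduce that
$$\mathbb E\,D(\mu_p,\mu_p)\geqslant-2D_-(\mu_E,\mu_E)-64\eta^2.\tag{3.5}$$

*Step 3: summation over the cells.* Set
$$f_E=U_{\sqrt\rho}1_E/\gamma(E),\qquad w(x,x')=\sum_E\gamma(E)f_E(x)f_E(x').$$
Then
$$\sum_E\gamma(E)D_-(\mu_E,\mu_E)=\mathbb E\big[w(x,x')D_-(z,z')\big].\tag{3.6}$$
For fixed $x'$, the function $g_{x'}=\sum_Ef_E(x')1_E$ is a probability density, and $w(\cdot,x')=U_{\sqrt\rho}g_{x'}$. Apply (3.1) first to $g_{x'}$ and then to $1_E/\gamma(E)$, using Jensen's inequality each time:
$$\|w\|_2^2\leqslant\Big(\sum_E\gamma(E)\|f_E\|_2^2\Big)^{2\rho}\leqslant\Big(\sum_E\gamma(E)^{1-2\rho}\Big)^{2\rho}\leqslant J^{4\rho^2}.$$
The result follows by averaging (3.5) over the cells, applying Cauchy–Schwarz to (3.6), and using (3.4). ∎

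### 3.2. Passing to a random sample

The next lemma is a form of the sampling theorem for dense constraint problems [2]. Appendix A gives a proof with the dependence on the alphabet that we need.

**Lemma 3.2.** *Let $\Sigma$ be a finite set with $|\Sigma|\geqslant2$ and let $g\colon(X\times\Sigma)^2\to\mathbb R$. Suppose that $\mathbb E\,g(x,z,x',z')\geqslant-\omega$ for every labeling with values in $\Sigma$. If $N\geqslant4$ and $x_1,\dots,x_N$ are independent and uniform on $X$, then*
$$\mathbb E\min_{z\in\Sigma^N}\frac1{N^2}\sum_{i,j}g(x_i,z_i,x_j,z_j)\geqslant-\omega-C\|g\|_\infty N^{-1/4}\sqrt{\log|\Sigma|}.$$

For the rest of this section, set
$$\rho=\frac1{5120\,C_0r^2},\qquad N=2\big\lceil e^{\rho^2n/32}\big\rceil,\qquad P=N^{1/160}.$$
We assume that $n\geqslant Cr^4\log(2r)$ with $C$ large. Then $\rho P$ exceeds any prescribed absolute constant, $e^{\rho n}\geqslant n+r$, and
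$$e^{C_0r^2\rho^3n}\leqslant P,\qquad e^{-2\rho n}\leqslant1/N.\tag{3.7}$$
Let $d\geqslant1$ be the largest integer with $\rho^{-d}\leqslant P$, and define
$$\Gamma(x,y)=\sum_{|S|\leqslant d}\rho^{|S|}\chi_S(x)\chi_S(y).$$
Truncating a likelihood ratio in this way is an idea familiar from pseudo-calibration [4]. The number $m$ of terms satisfies
$$\|\Gamma\|_\infty\leqslant m\leqslant\rho^{-3d}(1+\rho^3)^n\leqslant P^4.$$
For a sample split into halves $I_\pm$, write $\Gamma_{ij}=\Gamma(x_i,x_j)$ and
$$G_\pm=\Big(\frac2N\sum_{i\in I_\pm}\chi_S(x_i)\chi_{S'}(x_i)\Big)_{|S|,|S'|\leqslant d}.$$

**Proposition 3.3.** *There exist $x_1,\dots,x_N\in X$ such that:*

*(i) $t_{ij}\leqslant\rho/2$ whenever $i\neq j$;*

*(ii) $\|G_\pm-\mathrm{Id}\|_F\leqslant4m/\sqrt N$, the row means $\bar\Gamma_i$ of $(\Gamma_{ij})$ lie in $[0,2]$, and $\|(\Gamma_{ij})\|\leqslant2N$;*

*(iii) every block $z$ satisfies*
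$$\Theta(z):=\frac1{N^2}\sum_{i,j}\Gamma_{ij}D(z_i,z_j)\geqslant-\frac CP\,e(z).$$

*Proof.* Draw the $x_i$ independently and uniformly. We show that each item fails with probability at most $1/4$.

(i): By Hoeffding's inequality, the failure probability is at most $N^2e^{-\rho^2n/8}\leqslant1/4$.

(ii): We have $\mathbb E\|G_\pm-\mathrm{Id}\|_F^2\leqslant2m^2/N$, so the first claim follows from Markov's inequality. It implies the other two, because $|\bar\Gamma_i-1|\leqslant4m^{3/2}/\sqrt N$ and $\|(\Gamma_{ij})\|\leqslant N\|G_++G_-\|/2$.

(iii): We first treat a fixed finite alphabet. Set $\delta=P^{-15}$. By the Johnson–Lindenstrauss lemma [11], there is $R\leqslant C\delta^{-2}\log N$ such that any $N+1$ points can be mapped linearly into $\mathbb R^R$ with squared distances preserved up to a factor $1\pm\delta$. Let $\Sigma$ be a $\delta$-net, containing 0, of the ball of radius $2P^5$ in $\mathbb R^R\times\mathbb R^r$. It can be chosen with $\log|\Sigma|\leqslant CP^{32}$. Define
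$$g(x,z,x',z')=\Gamma(x,x')D(z,z')+\frac2P\|z\|^2+P^3D_-(z,z')^2,$$
so that $\|g\|_\infty\leqslant CP^{23}$.

For every labeling with values in $\Sigma$, Bessel's inequality gives
$$\mathbb E[(k_\rho-\Gamma)D]=2\sum_{|S|>d}\rho^{|S|}\big(\|\mathbb E\chi_S(x)v\|^2-\|\mathbb E\chi_S(x)u\|^2\big)\leqslant\frac2P\,\mathbb E\|z\|^2.$$
With $\sigma^2=\mathbb ED_-^2$, Proposition 3.1 and (3.7) then yield
$$\mathbb Eg\geqslant P^3\sigma^2-2P\sigma-CP^{10}/N\geqslant-C/P.$$
The sampling error in Lemma 3.2 is at most $CP^{23+16-40}=C/P$. The minimum in that lemma is nonpositive, since all labels may be taken equal to 0. By Markov's inequality, with probability at least $3/4$,
$$\frac1{N^2}\sum_{i,j}g(x_i,z_i,x_j,z_j)\geqslant-C/P\qquad\text{for all }z\in\Sigma^N.\tag{3.8}$$

It remains to deduce (iii) from (ii) and (3.8). Let $z$ be a block. The case $e(z)=0$ is trivial, so we may assume that $z$ is centered and $e(z)=1/2$. Then $\frac1N\sum\|z_i\|^2\leqslant1$ by (2.1). Averaging $D(z_i,z_j)\geqslant0$ over $j$ shows that $[z_i,z_i]\geqslant-1$.

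Choose $i_0$ with $\|z_{i_0}\|\leqslant1$, and replace by $z_{i_0}$ every $z_i$ whose norm exceeds $P^5$. This changes at most $NP^{-10}$ entries and produces a block $\tilde z$ with
$$\frac1N\sum\|\tilde z_i\|^2\leqslant1,\qquad\frac1N\sum\|z_i-\tilde z_i\|\leqslant2P^{-5}.$$
In the expansion
$$\Theta(z)=\frac2N\sum_i\bar\Gamma_i[z_i,z_i]-\frac2{N^2}\sum_{i,j}\Gamma_{ij}[z_i,z_j],$$
the replacement increases the first term by at most $8P^{-10}$ and changes the second by at most $8mP^{-5}$. Thus $\Theta(z)\geqslant\Theta(\tilde z)-C/P$.

Finally, apply the Johnson–Lindenstrauss lemma to $0,\tilde u_1,\dots,\tilde u_N$, keep the $\tilde v_i$, and round the resulting points to $\hat z_i\in\Sigma$. Each value of $D$ changes by at most $CP^{-5}$. Consequently,
$$|\Theta(\hat z)-\Theta(\tilde z)|\leqslant C/P,\qquad D_-(\hat z_i,\hat z_j)\leqslant CP^{-5},\qquad\frac1N\sum\|\hat z_i\|^2\leqslant C.$$
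By (3.8), $\Theta(\hat z)\geqslant-C/P$, which proves (iii). ∎

### 3.3. Main theorem

**Theorem 3.4.** *Let $r\geqslant1$ and $K\geqslant Cr^4\log(2r)$. There exist a polyhedral convex cone $\mathcal C\subset\mathbb R^K$ and points $a_1,\dots,a_N\in\mathbb B_K$ such that, with $J_A=\operatorname{proj}_{\mathcal C}$,*
$$T\in\mathcal S_{r,M}\ \text{ and }\ \operatorname{err}(T)\leqslant\frac c{r^2}\quad\Longrightarrow\quad M\geqslant\exp\Big(\frac{cK}{r^4}\Big).$$

*Proof.* Let $n=K-1$. Apply the construction of section 2.3, with $\tau=\rho/2$, to the sample of Proposition 3.3.

For $|S'|\leqslant1$, the average of $\Gamma_{ij}\chi_{S'}(x_i)\chi_{S'}(x_j)$ over $I_+\times I_-$ equals
$$\sum_{|S|\leqslant d}\rho^{|S|}(G_+)_{SS'}(G_-)_{SS'}=\rho^{|S'|}+O(m/\sqrt N).$$
Together with (2.3), this gives
$$\frac1{N^2}\sum_{i,j}\Gamma_{ij}\Delta^Q_{ij}=\tau-\rho+O(m/\sqrt N)\leqslant-\frac\rho2+\frac CP.$$

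Suppose that $\varepsilon=\operatorname{err}(T)\leqslant\rho/200$. By Proposition 3.3(ii), the quadratic form $b\mapsto N^{-2}\sum\Gamma_{ij}\|b_i-b_j\|^2$ has norm at most 8 relative to $\frac1N\sum\|b_i\|^2$. The families $(Ta_i)$ and $(Qa_i)$ are at root mean square distance $2\varepsilon$, and $\|Qa_i\|\leqslant1$. Their values under this form therefore differ by at most $48\varepsilon\leqslant\rho/4$. Propositions 2.3 and 3.3(iii) now give
$$-\frac{CM}P\leqslant\frac1{N^2}\sum_{i,j}\Gamma_{ij}\Delta^T_{ij}\leqslant-\frac\rho4+\frac CP.$$
Hence $M\geqslant c\rho P\geqslant c\rho\,e^{\rho^2n/5120}$. The assumption on $K$ absorbs the prefactor. ∎

By Example 2.2(iv), averaging does not help.

**Corollary 3.5.** *For $K\geqslant C$, there is a projection onto a convex cone of $\mathbb R^K$ whose uniform distance on $\mathbb B_K$ to the closed convex hull of*
$$\{(\mathrm{Id}+T)/2:\ T\in\mathcal S_{1,M},\ M\leqslant e^{cK}\}$$
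*is at least $c$. In particular, it is at distance at least $c$ from all the resolvent averages considered in [15, section 2.4].*

**Remark 3.6.** The obstruction is not a lack of capacity to store the data: one 1-stationary layer reproduces $Q/2$ exactly on the sample. Indeed, $\|a_i-a_j\|^2\geqslant1-\tau$ for $i\neq j$, and the $k$th coordinate of $a_i$ has a modulus $\alpha_k$ independent of $i$. McShane's extension theorem, applied to each coordinate, gives a layer with $\Omega_k=\alpha_k^2(1-\tau)^{-1}\mathrm{Id}$. The exponential cost arises in raising the factor $1/2$ to nearly 1.

## 4. Fitting a training set

### 4.1. Upper bound

The construction follows the classical continuous contraction in a product space [1] by means of folds [8]. It keeps a small auxiliary state throughout, a device also used, in different forms, in [6, 12].

**Proposition 4.1.** *Let $A$ be an MMO on $\mathbb R^K$, let $S\subset\mathbb B_K$, and let $0<\varepsilon\leqslant1$. Suppose that the $\varepsilon/2$-separated subsets of $S$ have at most $N$ points, where $N\geqslant2$. Then there is $T\in\mathcal S_{1,M}$ with*
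$$\sup_{x\in S}\Big\|\frac{x+Tx}2-J_Ax\Big\|\leqslant\varepsilon,\qquad M\leqslant C\sqrt N\big(\varepsilon^{-3}+\varepsilon^{-2}\log N\big).$$

*Proof.* Let $\delta=\varepsilon/2$ and let $(a_i)$ be a maximal $\delta$-separated subset of $S$. Set $Q=2J_A-\mathrm{Id}$ and $b_i=Qa_i-Q0$. With $(e_i)$ an orthonormal family, define
$$w_i=(a_i,\ b_i,\ \|a_i\|^2,\ \|b_i\|^2,\ \vartheta_i,\ e_i),\qquad\zeta_i(\alpha,\beta,\lambda)=(\sqrt\alpha\,a_i,\ \sqrt\beta\,b_i,\ \sqrt\lambda\,w_i),$$
where $\vartheta_i$ is chosen so that $\|w_i\|^2=5$. Nonexpansive affine maps can be absorbed into the next layer. In particular, we may pass freely between configurations with the same pairwise distances.

*Initialization.* The layer
$$x\mapsto\Big(\sqrt{1-\delta}\,x,\ \big(\sqrt{\delta/N}\,(\delta-\|x-a_l\|)_+\big)_l\Big),$$
followed by the linear contraction $e_i\mapsto w_i/\sqrt{5N}$ on its second component, produces $\zeta(1-\delta,0,\lambda_0)$ with $\lambda_0=\delta^3/(5N^2)$.

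*One step.* We claim that one layer takes $\zeta=\zeta(\alpha,\beta,\lambda)$ to $\zeta'=\zeta(\alpha',\beta',\lambda')$ provided that
$$\Delta_{ij}:=\|\zeta_i-\zeta_j\|^2-\|\zeta'_i-\zeta'_j\|^2\geqslant0\quad\text{for all }i,j,$$
$$\theta:=|\alpha-\alpha'|+|\beta-\beta'|+|\lambda-\lambda'|\leqslant\lambda/\sqrt{5N}.$$
Expanding the squares gives $\Delta_{lj}=\kappa_l+\langle g_l,w_j\rangle$ with $\kappa_l\in\mathbb R$ and $\|g_l\|\leqslant2\sqrt5\,\theta$. There is thus an affine map $F=(F_l)_l$ with
$$F_l(\zeta_j)=\frac{\sqrt\lambda}2\,1_{\{l=j\}}-\frac{\Delta_{lj}}{4\sqrt\lambda},$$
whose linear part $L$ satisfies $\|L\|\leqslant\frac12+\frac{\theta\sqrt{5N}}{2\lambda}\leqslant1$.

Apply the layer $y\mapsto(|F(y)|,(\mathrm{Id}-L^*L)^{1/2}y)$, with componentwise absolute values. Taking absolute values decreases $(s-t)^2$ by $4(st)_-$. For a pair $i\neq j$, only the coordinates $l=i$ and $l=j$ can have opposite signs, and each removes $\Delta_{ij}/2$ from the squared distance. This proves the claim.

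*Two phases.* First take steps
$$(\alpha,0,\lambda)\to(\alpha-20h/\delta^2,\ 0,\ \lambda+h),\qquad h\leqslant\frac{\delta^2\lambda}{21\sqrt{5N}}.$$
They are admissible because $\|w_i-w_j\|^2\leqslant20$ and $\|a_i-a_j\|\geqslant\delta$. After at most $C\sqrt N\delta^{-2}\log N$ steps we reach $\lambda=\delta^3/20$, with $\alpha\geqslant1-2\delta$.

Then take steps $(\alpha,\beta,\lambda)\to(\alpha-h,\beta+h,\lambda)$ with $h\leqslant\lambda/(2\sqrt{5N})$. They are admissible because $Q$ is nonexpansive. After at most $C\sqrt N\delta^{-3}$ steps, $1-2\delta\leqslant\beta\leqslant1$.

A last affine layer returns $\sqrt\beta\,b_i+Q0$, which is within $2\delta$ of $Qa_i$. Nonexpansiveness then gives $\|T-Q\|\leqslant4\delta=2\varepsilon$ on $S$. ∎

For $S=\mathbb B_K$ we may take $N\leqslant(5/\varepsilon)^K$. Together with Theorem 3.4, this proves (1.1).

### 4.2. Lower bound

The factor $\sqrt N$ in Proposition 4.1 is optimal up to logarithms.

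**Theorem 4.2.** *Let $r\geqslant1$ and let $N$ be a multiple of 4, sufficiently large in terms of $r$. There exist $K\leqslant Cr^2\log^3N$, a polyhedral convex cone $\mathcal C\subset\mathbb R^K$, and $N$ points of $\mathbb B_K$ such that, with $J_A=\operatorname{proj}_{\mathcal C}$,*
$$T\in\mathcal S_{r,M}\ \text{ and }\ \operatorname{err}(T)\leqslant\frac c{r\log N}\quad\Longrightarrow\quad M\geqslant\frac{c\sqrt N}{r\log^{3/2}N}.$$

*Proof.* Let $n=\lceil C_1r^2\log^3N\rceil$, with $C_1$ a large absolute constant. Set $\tau=4\sqrt{(\log N)/n}$ and $h=\lfloor n/\log N\rfloor$. We may assume that $N\geqslant n^3$. Form each half of the sample from $N/4$ independent uniform points of $X$ and their negatives, and let $b_i=x_i/\sqrt n$.

For a $k\times n$ matrix $Y$ of independent signs, with probability at least $1-2e^{-t^2}$, we have $\big|\|Yy\|-\sqrt k\big|\leqslant C(\sqrt n+t)$ for all unit vectors $y$ [18, Theorem 4.6.1]. This fact, Hoeffding's inequality, and a union bound over at most $N^h\leqslant e^n$ subsets give a sample with $|t_{ij}|\leqslant\tau$ on $I_+\times I_-$ and
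$$\frac N{4n}\mathrm{Id}\preceq\sum_{i\in I_\pm}b_ib_i^\top\preceq\frac Nn\mathrm{Id},\qquad\Big\|\sum_{i\in H}b_ib_i^\top\Big\|\leqslant C\quad\text{whenever }|H|\leqslant h.\tag{4.1}$$

Take the cone of section 2.3 and the linear functional
$$\Lambda(\Delta)=\frac1{N^2}\sum_{I_+\times I_-}t_{ij}\Delta_{ij}.$$
The matrix $(t_{ij})_{I_+\times I_-}$ has zero row and column sums. By (4.1), its norm is at most $N/n$ and its squared Frobenius norm is at least $N^2/(16n)$. With $\varepsilon=\operatorname{err}(T)\leqslant1$, it follows from (2.3) that
$$\Lambda(\Delta^T)\leqslant-\frac1{8n}+\frac{C\varepsilon}n,\qquad\frac1{N^2}\sum_{i,j}\Delta^T_{ij}\leqslant4\tau+C\varepsilon.\tag{4.2}$$

Now consider a centered block $z$, with matrix $(D_{ij})$ and mean entry $\bar D$. Use Lemma 2.4 with uniform weights, so that $D_{ij}=N\sqrt{d_id_j}\,Z_{ij}$. Let $H$ contain the $h$ indices with the largest $d_i$.

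Outside $H$ we have $d_i\leqslant N\bar D/h$, and $\sum d_i=N\bar D$. Hence $(d_i)_{i\notin H}$ is $N\bar D/h$ times a convex combination of indicators of sets of size at most $h$. By Lemma 2.4(i), trace duality, and (4.1), the pairs avoiding $H$ contribute to $\Lambda(D)$ at most
$$\frac{2(r+1)}N\Big\|\sum_{i\notin H}d_ib_ib_i^\top\Big\|\leqslant\frac{Cr\bar D}h$$
in absolute value.

The remaining coefficients $t_{ij}$ form a matrix of norm at most $C\sqrt{N/n}$, by (4.1). Its row and column sums are bounded in modulus by $h\leqslant\sqrt{N/n}$. Expanding $D_{ij}=[z_i,z_i]+[z_j,z_j]-2[z_i,z_j]$ and using (2.1), we obtain altogether
$$|\Lambda(D)|\leqslant\frac{Cr\log N}n\,\bar D+\frac{C\,e(z)}{\sqrt{Nn}}.$$

Summing over the blocks of Proposition 2.3 and comparing with (4.2) gives
$$\frac18\leqslant Cr(\tau+\varepsilon)\log N+CM\sqrt{n/N}.$$
For $C_1$ large and $c$ small, the first term on the right is at most $1/16$. The result follows. ∎

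## 5. Conclusion

Stationarity reduces the approximation of a resolvent to scalar problems. We have shown that iterating this reduction, even with exact solutions to all the scalar problems, takes exponentially many rounds for some projections. On $N$ samples, at accuracy $c/\log N$, it takes about $\sqrt N$ rounds in the worst case. These bounds apply to every model whose nonexpansiveness is certified through stationary layers. They do not restrict networks controlled through their full Jacobian, such as those trained in [15].

Several questions remain open. Our cones are random, the cone in Theorem 3.4 has exponentially many generators, and the constants are small. We therefore make no claim about particular regularizers such as total variation. We have also not determined the dependence on $\varepsilon$ in (1.1). Finally, at fixed accuracy our proof gives only a small power of $N$, and we do not know whether the exponent $1/2$ is approached as that accuracy tends to zero.

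## Appendix A. Proof of the sampling lemma

We use the conditioning argument of [7, 17]. Given the sample, choose $(z_i)$ uniformly among the minimizers. The pairs $y_i=(x_i,z_i)$ are then exchangeable. Set $L=\log|\Sigma|$, $t_0=\lfloor\sqrt N\rfloor$, and $W_t=(y_1,\dots,y_t)$. Let $\mathsf H$ denote Shannon entropy and $\mathsf I$ mutual information.

The $x_i$ are independent, and $z_1,\dots,z_t$ have joint entropy at most $tL$. For $t\leqslant t_0$, subadditivity and exchangeability therefore give
$$\mathsf H(x_{t+1}\mid W_t)\geqslant\frac{\mathsf H(x_{t+1},\dots,x_N\mid W_t)}{N-t}\geqslant n\log2-\frac{2L}{\sqrt N}.\tag{A.1}$$
The numbers $h_t=\mathsf H(y_{t+1}\mid W_t)$ thus satisfy $h_0\leqslant n\log2+L$ and $h_{t_0}\geqslant n\log2-L$. Hence, for some $t<t_0$,
$$\mathsf I(y_{t+1};y_{t+2}\mid W_t)=h_t-h_{t+1}\leqslant2L/t_0.\tag{A.2}$$

Let $\nu$ be the conditional law of $y_{t+1}$ given $W_t$, which is also that of $y_{t+2}$. Define $\nu'$ by replacing its $X$-marginal with $\gamma$ and keeping the conditional law of the label, chosen arbitrarily where it is undefined. Then $\nu'$ is the law of a labeling.

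By Pinsker's inequality, (A.1), and (A.2), the conditional law of $(y_{t+1},y_{t+2})$ is at expected total variation distance at most $CN^{-1/4}\sqrt L$ from $\nu'\otimes\nu'$. Consequently,
$$\mathbb E\,g(y_{t+1},y_{t+2})\geqslant-\omega-C\|g\|_\infty N^{-1/4}\sqrt L.$$
All pairs $i\neq j$ have this same expectation, and the diagonal terms change the average by at most $2\|g\|_\infty/N$. This proves Lemma 3.2. ∎
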